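# A Short Proof That Differential TD(λ) Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Naik and Sutton's (2022) theorem on the almost-sure convergence and approximation error of on-policy linear Differential TD(λ). We append a constant coordinate to the error vector and track its direction and the logarithm of its length. The direction is bounded and moves slowly however large the error is, so two telescoping sums control the noise. The proof needs no limiting differential equation, Poisson equation for the noise, martingale convergence theorem, division of time into blocks, or prior bound on the iterates. It covers all deterministic Robbins–Monro step sizes, monotone or not, and features that can represent constants.

**Keywords:** average reward; temporal-difference learning; eligibility traces; stochastic approximation; almost-sure convergence

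## 1 Motivation

Why does temporal-difference learning converge? That its expected update reduces the error is a matter of linear algebra. The actual updates are harder to control, because their noise is correlated over time and grows with the error itself.

Differential TD(λ) is a case in point. Naik and Sutton (2022) obtained it by adding eligibility traces and linear features to Wan et al.'s (2021) average-reward algorithm (see also Naik 2024). Their proof sketch follows Tsitsiklis and Van Roy (1999), who leave the noise to the stochastic-approximation theory of Benveniste et al. (1990). Tsitsiklis and Van Roy also assume that the features cannot represent a nonzero constant, which excludes the tabular case allowed by Naik and Sutton.

Several treatments of the noise are now available. One decomposes it through a Poisson equation. Kara's (2026) version for linear recursions also uses stopping times, supermartingale convergence, and a separate boundedness argument. Another compares the iterates with a differential equation, as Blaser et al. (2026) do for tabular $n$-step Differential TD using Liu et al.'s (2025) stability theorem. The most elementary treatment we know cuts time into blocks, bounds the motion within each block, applies a supermartingale theorem at the endpoints, and then returns to the intermediate times (Bertsekas & Tsitsiklis 1996: Proposition 4.8, Qian et al. 2026). Finite-time analyses give mean-square bounds for particular step-size schedules (e.g., Srikant & Ying 2019, Zhang et al. 2021, Xie et al. 2025).

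This paper replaces that machinery with one lemma, proved in three short steps. Beyond linear algebra and basic properties of expectations, the only result we use without proof is that a finite irreducible aperiodic Markov chain mixes geometrically.

Our contribution is the way the ingredients are combined, and each has a history. Expressing the growth of log-length through the direction is classical for random linear systems (Furstenberg 1963, Khasminskii 1967). Comparing an iterate with earlier ones to exploit mixing is standard (Bhandari et al. 2018, Srikant & Ying 2019). The lemma's last step is a known fact about slowly varying sequences (Alber et al. 1998). The positivity argument, the rescaling of the reward-rate error, and the argument for the error bound follow Tsitsiklis and Van Roy (1999). We project out the weights that represent constants as Zhang et al. (2021) and Xie et al. (2025) do, and recover them with a trace version of an identity of Wan et al. (2021).

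## 2 Background

A fixed policy $\pi$ acts in a Markov decision process with finitely many states, actions, and rewards. It generates states $S_t$ and rewards $R_{t+1}$ from an arbitrary initial distribution. Let $\mathcal F_t$ be the history up to and including $R_t$ and $S_t$. Write $\mathbf P$ for the transition matrix under $\pi$ and $\mathbf r_\pi$ for the vector of expected one-step rewards.

**Assumption 1.** *$\mathbf P$ is irreducible and aperiodic.*

The chain then has a positive stationary distribution $\mathbf d$, and there are $C<\infty$ and $\rho\in(0,1)$ such that

$$|\mathbf P^n(s,s')-\mathbf d(s')|\le C\rho^n\qquad\text{for all } s,s' \text{ and } n\ge0 \tag{1}$$

(Levin & Peres 2017: Theorem 4.9). The reward rate is $r(\pi)\doteq\mathbf d^\top\mathbf r_\pi$. The centered differential value function $\mathbf v_\pi\doteq\sum_{k\ge0}\mathbf P^k(\mathbf r_\pi-r(\pi)\mathbf 1)$ satisfies

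$$(\mathbf I-\mathbf P)\mathbf v_\pi=\mathbf r_\pi-r(\pi)\mathbf 1,\qquad \mathbf d^\top\mathbf v_\pi=0. \tag{2}$$

Functions on states carry the inner product $\mathbf f^\top\mathbf D\mathbf g$, where $\mathbf D\doteq\operatorname{diag}(\mathbf d)$. We write $\|\cdot\|_{\mathbf D}$ for its norm and operator norm, and $\|\cdot\|$ for the Euclidean ones. To *center* $\mathbf f$ is to replace it by $\mathbf f-(\mathbf d^\top\mathbf f)\mathbf 1$, whose norm is $\inf_c\|\mathbf f-c\mathbf 1\|_{\mathbf D}$.

Values are approximated by $\mathbf X\mathbf w$, where $\mathbf w\in\mathbb R^d$ and row $s$ of $\mathbf X$ is the feature vector $\mathbf x(s)^\top$. Put $\mathbf x_t\doteq\mathbf x(S_t)$.

**Assumption 2.** *$\mathbf X$ has bounded entries and linearly independent columns.*

Let $\Pi$ be the $\mathbf D$-orthogonal projection onto the span of the columns of $\mathbf X$, and $\bar\Pi$ the one onto the span of the centered columns. Note that $\bar\Pi\mathbf 1=\mathbf 0$.

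For $\lambda\in[0,1)$, define

$$\mathbf M\doteq(1-\lambda)\sum_{k\ge0}\lambda^k\mathbf P^{k+1},\qquad \mathbf L\doteq\mathbf I-\mathbf M=\sum_{k\ge0}\lambda^k\mathbf P^k(\mathbf I-\mathbf P). \tag{3}$$

The multi-step Bellman operator is

$$T^\lambda\mathbf v\doteq(1-\lambda)\sum_{k\ge0}\lambda^k\Big[\sum_{j=0}^k\big(\mathbf P^j\mathbf r_\pi-r(\pi)\mathbf 1\big)+\mathbf P^{k+1}\mathbf v\Big]=\mathbf v+\mathbf L(\mathbf v_\pi-\mathbf v), \tag{4}$$

where the inner sum telescopes by (2). The matrix $\mathbf M$ is stochastic with stationary distribution $\mathbf d$, so $\mathbf L\mathbf 1=\mathbf 0$ and $\mathbf d^\top\mathbf L=\mathbf 0^\top$. It is irreducible because $\mathbf M\ge(1-\lambda)\mathbf P$ entrywise. Hence

$$\mathbf f^\top\mathbf D\mathbf L\mathbf f=\tfrac12\sum_{s,s'}\mathbf d(s)\mathbf M(s,s')\big(\mathbf f(s)-\mathbf f(s')\big)^2>0\quad\text{for every nonconstant }\mathbf f. \tag{5}$$

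Finally, Tsitsiklis and Van Roy's *mixing factor* is

$$\tau_\lambda\doteq\inf_{\sigma>0}\|\bar\Pi(\mathbf I-\sigma\mathbf L)\|_{\mathbf D}.$$

## 3 Differential TD(λ): A Direct Analysis

The algorithm keeps a trace $\mathbf z_t$, weights $\mathbf w_t$, and a reward-rate estimate $\bar R_t$, all with arbitrary fixed initial values. With the TD error $\delta_t\doteq R_{t+1}-\bar R_t+\mathbf w_t^\top(\mathbf x_{t+1}-\mathbf x_t)$, its updates are

$$\mathbf z_{t+1}\doteq\lambda\mathbf z_t+\mathbf x_t,\qquad \mathbf w_{t+1}\doteq\mathbf w_t+\alpha_t\delta_t\mathbf z_{t+1},\qquad \bar R_{t+1}\doteq\bar R_t+\eta\alpha_t\delta_t. \tag{6}$$

**Assumption 3.** *The constant $\eta$ and the deterministic step sizes $\alpha_t$ are positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

**Theorem 1** (Naik & Sutton 2022)**.** *Let Assumptions 1–3 hold and let $\lambda\in[0,1)$. With probability one:*

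1. *$\bar R_t\to r(\pi)$.*
2. *$\mathbf w_t$ converges to a vector $\mathbf w_\infty$ satisfying $\Pi T^\lambda(\mathbf X\mathbf w_\infty)=\mathbf X\mathbf w_\infty$.*
3. *The limit satisfies*
$$\inf_c\|\mathbf X\mathbf w_\infty-(\mathbf v_\pi+c\mathbf 1)\|_{\mathbf D}\le\frac1{\sqrt{1-\tau_\lambda^2}}\,\inf_{c,\mathbf w}\|\mathbf X\mathbf w-(\mathbf v_\pi+c\mathbf 1)\|_{\mathbf D},$$
*where $\tau_\lambda\in[0,1)$ and $\tau_\lambda\to0$ as $\lambda\to1$.*

The original statement omits $\Pi$ in part 2 and gives the limit of $\tau_\lambda$ as 1. We read both as misprints. Section 4 shows that the first correction is necessary and that neither loses anything.

All of the stochastic approximation is in the following lemma.

**Lemma 1.** *Let $\alpha_t$ satisfy Assumption 3. In a finite-dimensional Euclidean space, let*

$$\mathbf y_{t+1}=\mathbf y_t-\alpha_t\mathbf A_t\mathbf y_t,$$

*where $\mathbf y_0$ is deterministic, $\mathbf A_t$ is $\mathcal F_{t+1}$-measurable, and $\|\mathbf y_t\|\ge1$ for all $t$. Let $\mathbf A$ be a deterministic matrix with $\mathbf y^\top\mathbf A\mathbf y\ge0$ for all $\mathbf y$. Suppose that, for some constants $K<\infty$ and $\rho\in(0,1)$,*

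$$\|\mathbf A\|,\ \|\mathbf A_t\|\le K,\qquad \big\|\mathbb E[\mathbf A_t\mid\mathcal F_j]-\mathbf A\big\|\le K\rho^{t-j}\quad(0\le j\le t). \tag{7}$$

*Then $\mathbf y_t^\top\mathbf A\mathbf y_t/\|\mathbf y_t\|^2\to0$ with probability one.*

*Proof.* Put $\mathbf e_t\doteq\mathbf y_t/\|\mathbf y_t\|$ and $q_t\doteq\mathbf e_t^\top\mathbf A\mathbf e_t\ge0$. The triangle inequality gives $\|\mathbf e_{t+1}-\mathbf e_t\|\le2\|\mathbf y_{t+1}-\mathbf y_t\|/\|\mathbf y_t\|\le2K\alpha_t$. So for every matrix $\mathbf H$,

$$|\mathbf e_{t+1}^\top\mathbf H\mathbf e_{t+1}-\mathbf e_t^\top\mathbf H\mathbf e_t|\le4K\alpha_t\|\mathbf H\|. \tag{8}$$

First, we telescope the log-length. Since $\log x\le x-1$,

$$\log\frac{\|\mathbf y_{t+1}\|^2}{\|\mathbf y_t\|^2}=\log\|\mathbf e_t-\alpha_t\mathbf A_t\mathbf e_t\|^2\le-2\alpha_t\,\mathbf e_t^\top\mathbf A_t\mathbf e_t+K^2\alpha_t^2.$$

Summing and using $\|\mathbf y_n\|\ge1$ gives, for every $n$,

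$$2\sum_{t<n}\alpha_t\,\mathbf e_t^\top\mathbf A_t\mathbf e_t\le\log\|\mathbf y_0\|^2+K^2\sum_{t\ge0}\alpha_t^2. \tag{9}$$

Next, we telescope the direction in order to replace $\mathbf A_t$ by $\mathbf A$. With $\boldsymbol\Delta_t\doteq\mathbf A_t-\mathbf A$,

$$\mathbf e_t^\top\boldsymbol\Delta_t\mathbf e_t=\mathbf e_0^\top\boldsymbol\Delta_t\mathbf e_0+\sum_{j=1}^t\big(\mathbf e_j^\top\boldsymbol\Delta_t\mathbf e_j-\mathbf e_{j-1}^\top\boldsymbol\Delta_t\mathbf e_{j-1}\big).$$

Condition the $j$th term on $\mathcal F_j$, which determines $\mathbf e_j$ and $\mathbf e_{j-1}$. Applying (8) with $\mathbf H=\mathbb E[\boldsymbol\Delta_t\mid\mathcal F_j]$, and then (7), gives

$$\big|\mathbb E[\mathbf e_t^\top\boldsymbol\Delta_t\mathbf e_t]\big|\le K\rho^t+4K^2\sum_{j=1}^t\rho^{t-j}\alpha_{j-1}.$$

After multiplication by $\alpha_t$, the right side is summable over $t$, because $2\alpha_t\alpha_{j-1}\le\alpha_t^2+\alpha_{j-1}^2$. Taking expectations in (9) therefore gives $\sum_t\alpha_t\mathbb E[q_t]<\infty$. As $q_t\ge0$, we have $\sum_t\alpha_tq_t<\infty$ with probability one.

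Finally, (8) gives $|q_{t+1}-q_t|\le4K^2\alpha_t$, and so

$$|q_{t+1}^2-q_t^2|\le8K^2\alpha_tq_t+16K^4\alpha_t^2.$$

The right side is summable with probability one, so $q_t^2$ converges, and hence so does $q_t$. The limit is zero because $\sum_t\alpha_tq_t<\infty$ while $\sum_t\alpha_t=\infty$. □

*Proof of Theorem 1.*

**The fixed points.** Let $\mathcal N\doteq\{\mathbf u:\mathbf X\mathbf u\text{ is constant}\}$. Let $\mathcal V$ be its Euclidean orthogonal complement, and $\mathbf Q$ the orthogonal projection onto $\mathcal V$. Since $\mathbf d^\top\mathbf L=\mathbf 0^\top$, the range of $\mathbf X^\top\mathbf D\mathbf L$ lies in $\mathcal V$. By (5), $\mathbf B\doteq\mathbf X^\top\mathbf D\mathbf L\mathbf X$ satisfies $\boldsymbol\theta^\top\mathbf B\boldsymbol\theta>0$ for nonzero $\boldsymbol\theta\in\mathcal V$, so it maps $\mathcal V$ bijectively to itself. Hence the equation

$$\mathbf X^\top\mathbf D\mathbf L(\mathbf v_\pi-\mathbf X\mathbf w)=\mathbf 0 \tag{10}$$

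has a solution $\mathbf w_*\in\mathcal V$, and its solution set is $\mathbf w_*+\mathcal N$. By (4), equation (10) is equivalent to $\Pi T^\lambda(\mathbf X\mathbf w)=\mathbf X\mathbf w$.

**The recursion.** Let $\delta_t^*\doteq R_{t+1}-r(\pi)+\mathbf w_*^\top(\mathbf x_{t+1}-\mathbf x_t)$. For a constant $\kappa>0$ chosen below, define three column vectors in $\mathcal V\times\mathbb R^2$:

$$\begin{aligned}
\mathbf y_t&\doteq\big(\mathbf Q\mathbf w_t-\mathbf w_*,\ \ \kappa(\bar R_t-r(\pi)),\ \ 1\big),\\
\boldsymbol\phi_t&\doteq\big(\mathbf x_t-\mathbf x_{t+1},\ \ 1/\kappa,\ \ -\delta_t^*\big),\\
\boldsymbol\zeta_t&\doteq\big(\mathbf Q\mathbf z_{t+1},\ \ \kappa\eta,\ \ 0\big).
\end{aligned}$$

Feature differences are orthogonal to $\mathcal N$, so they do lie in $\mathcal V$, and $\delta_t=-\boldsymbol\phi_t^\top\mathbf y_t$. Thus (6) gives $\mathbf y_{t+1}=\mathbf y_t-\alpha_t\mathbf A_t\mathbf y_t$ with $\mathbf A_t\doteq\boldsymbol\zeta_t\boldsymbol\phi_t^\top$. These matrices are $\mathcal F_{t+1}$-measurable. They are uniformly bounded because rewards, features, and traces are. The last coordinate ensures $\|\mathbf y_t\|\ge1$.

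**The expected update.** To verify (7), fix $\mathbf y=(\boldsymbol\theta,\beta,\gamma)\in\mathcal V\times\mathbb R^2$. By (2), $\mathbb E[\boldsymbol\phi_t^\top\mathbf y\mid\mathcal F_t]=\mathbf g(S_t)$, where

$$\mathbf g\doteq(\mathbf I-\mathbf P)\big(\mathbf X\boldsymbol\theta-\gamma(\mathbf v_\pi-\mathbf X\mathbf w_*)\big)+(\beta/\kappa)\mathbf 1.$$

Increase $\rho$ in (1), if necessary, so that $\lambda<\rho<1$. Let $j\le t$ and $n\doteq t-j$. For $0\le k\le n$, the Markov property and (1) give

$$\mathbb E[\mathbf x_{t-k}\,\mathbf g(S_t)\mid\mathcal F_j]=\sum_s\mathbf P^{n-k}(S_j,s)\,\mathbf x(s)\,(\mathbf P^k\mathbf g)(s)=\mathbf X^\top\mathbf D\mathbf P^k\mathbf g+O(\rho^{n-k}).$$

Here and below, the implied constants are deterministic and independent of $t,j,k$. Now $\mathbf z_{t+1}=\sum_{k=0}^n\lambda^k\mathbf x_{t-k}+O(\lambda^{n+1})$ and $\sum_{k=0}^n\lambda^k\rho^{n-k}=O(\rho^n)$. Therefore

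$$\mathbb E[\mathbf z_{t+1}\mathbf g(S_t)\mid\mathcal F_j]=\mathbf X^\top\mathbf D\sum_{k\ge0}\lambda^k\mathbf P^k\mathbf g+O(\rho^n)=\mathbf B\boldsymbol\theta+\frac{\beta\,\mathbf X^\top\mathbf d}{\kappa(1-\lambda)}+O(\rho^n),$$

where the last equality uses (3), and the term in $\gamma$ vanishes by (10). Also,

$$\mathbb E[\mathbf g(S_t)\mid\mathcal F_j]=\mathbf d^\top\mathbf g+O(\rho^n)=\beta/\kappa+O(\rho^n).$$

Since $\boldsymbol\zeta_t$ is $\mathcal F_t$-measurable, these two estimates give $\mathbb E[\mathbf A_t\mathbf y\mid\mathcal F_j]=\mathbf A\mathbf y+O(\rho^n)$, where

$$\mathbf A\mathbf y\doteq\big(\mathbf B\boldsymbol\theta+\beta\mathbf m/\kappa,\ \ \eta\beta,\ \ 0\big),\qquad \mathbf m\doteq\mathbf Q\mathbf X^\top\mathbf d/(1-\lambda).$$

Letting $\mathbf y$ run through a basis proves (7).

**Convergence.** Choose $\mu\in(0,\eta/2]$ such that $\boldsymbol\theta^\top\mathbf B\boldsymbol\theta\ge2\mu\|\boldsymbol\theta\|^2$ on $\mathcal V$, and then choose $\kappa>\|\mathbf m\|/(2\mu)$. With this choice,

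$$\mathbf y^\top\mathbf A\mathbf y\ge2\mu\big(\|\boldsymbol\theta\|^2-\|\boldsymbol\theta\|\,|\beta|+\beta^2\big)\ge\mu\big(\|\boldsymbol\theta\|^2+\beta^2\big).$$

Lemma 1 applies, and $\mathbf y_t^\top\mathbf A\mathbf y_t/\|\mathbf y_t\|^2\ge\mu(1-\|\mathbf y_t\|^{-2})$. Thus $\|\mathbf y_t\|\to1$ with probability one. This says that $\bar R_t\to r(\pi)$ and $\mathbf Q\mathbf w_t\to\mathbf w_*$, and part 1 follows.

For the remaining component of $\mathbf w_t$, take $\mathbf u\in\mathcal N$, say $\mathbf X\mathbf u=c\mathbf 1$. Then $\mathbf u^\top\mathbf z_{t+1}=c/(1-\lambda)+O(\lambda^{t+1})$. The two updates in (6) share the same TD error, so

$$\mathbf u^\top(\mathbf w_{t+1}-\mathbf w_t)=\Big(\frac{c}{\eta(1-\lambda)}+O(\lambda^{t+1})\Big)(\bar R_{t+1}-\bar R_t).$$

Since $\bar R_t$ converges, summing over $t$ gives a convergent telescoping series plus an absolutely convergent one. Hence $\mathbf u^\top\mathbf w_t$ converges for every $\mathbf u\in\mathcal N$, and $\mathbf w_t$ converges to a point of $\mathbf w_*+\mathcal N$. This proves part 2.

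**The error bound.** The operator $\bar\Pi(\mathbf I-\sigma\mathbf L)$ annihilates constants, so to bound its norm it suffices to test centered unit vectors $\mathbf h$. By (5) and compactness, there is $\nu>0$ with $\mathbf h^\top\mathbf D\mathbf L\mathbf h\ge\nu$ for all of these. For small $\sigma>0$,

$$\|\bar\Pi(\mathbf I-\sigma\mathbf L)\mathbf h\|_{\mathbf D}^2\le1-2\sigma\nu+\sigma^2\|\mathbf L\|_{\mathbf D}^2<1,$$

so $\tau_\lambda<1$. Taking $\sigma=1$ instead gives

$$\tau_\lambda\le\|\bar\Pi(\mathbf M-\mathbf 1\mathbf d^\top)\|_{\mathbf D}\le(1-\lambda)\sum_{k\ge1}\|\mathbf P^k-\mathbf 1\mathbf d^\top\|_{\mathbf D}.$$

The sum is finite by (1) and does not depend on $\lambda$, so $\tau_\lambda\to0$ as $\lambda\to1$.

Now let $\mathbf f$ be the centered version of $\mathbf X\mathbf w_\infty-\mathbf v_\pi$. The infimum on the left of part 3 is $\|\mathbf f\|_{\mathbf D}$. The infimum on the right is $\varepsilon\doteq\|(\mathbf I-\bar\Pi)\mathbf v_\pi\|_{\mathbf D}=\|(\mathbf I-\bar\Pi)\mathbf f\|_{\mathbf D}$. The vector $\mathbf L\mathbf f$ is $\mathbf D$-orthogonal to $\mathbf 1$ and, by (10), to the columns of $\mathbf X$. Thus $\bar\Pi\mathbf L\mathbf f=\mathbf 0$, and $\bar\Pi\mathbf f=\bar\Pi(\mathbf I-\sigma\mathbf L)\mathbf f$ for every $\sigma>0$. By Pythagoras,

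$$\|\mathbf f\|_{\mathbf D}^2=\|\bar\Pi\mathbf f\|_{\mathbf D}^2+\varepsilon^2\le\tau_\lambda^2\|\mathbf f\|_{\mathbf D}^2+\varepsilon^2.$$

Rearranging proves part 3. □

**The features can be arbitrary:** The proof never uses linear independence, because any kernel of $\mathbf X$ is part of $\mathcal N$. Boundedness is automatic on a finite state space. Theorem 1 therefore holds without Assumption 2.

## 4 Checks on the Statement

We first check that part 2 needs the projection. By (4) and (5), the unprojected equation $T^\lambda(\mathbf X\mathbf w)=\mathbf X\mathbf w$ holds exactly when $\mathbf X\mathbf w-\mathbf v_\pi$ is constant. Consider three states with all transition probabilities $1/3$, rewards $\mathbf r_\pi=(1,-1,0)^\top$, and the single feature $(0,0,1)^\top$. Assumptions 1 and 2 hold and $\mathbf v_\pi=\mathbf r_\pi$. But $\mathbf X w-\mathbf v_\pi=(-1,1,w)^\top$ is never constant, so the unprojected equation has no solution.

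Whenever that equation does have a solution, as in the tabular case, the right side of part 3 is zero and $\mathbf w_\infty$ solves it. Theorem 1 thus gives the printed part 2 in every case in which it can be true.

Next, the limit $\tau_\lambda\to0$ gives a stronger statement than the printed one. The bound in part 3 remains valid if $\tau_\lambda$ is replaced by $\max(\tau_\lambda,\lambda)$, which lies in $[0,1)$ and tends to 1.

Finally, the appeal to mixing cannot be dropped for step sizes as general as those of Assumption 3. Let two states alternate, with reward $R_{t+1}=(-1)^t$, one constant feature, and $\eta=1$. Take $\alpha_t=1/(t+1)$ for even $t$ and $\alpha_t=2^{-t}$ for odd $t$. Then $1-\bar R_{t+1}=(1-\alpha_t)(1-\bar R_t)+O(2^{-t})$, so $\bar R_t\to1$ although $r(\pi)=0$. Of the theorem's assumptions, only aperiodicity fails.

## 5 Conclusions and Future Work

We proved all three parts of Naik and Sutton's theorem under its original assumptions. The simplification comes from normalizing the error before taking expectations. The noise then acts only on a slowly moving unit vector, so the iterates never need to be bounded separately.

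The argument uses bounded traces and a positive semidefinite expected update. Both can fail off-policy, and it remains to be seen whether a similar normalization helps with gradient or emphatic methods in that setting. The proof also gives no convergence rate. Obtaining one from a weighted form of (9) is a natural next question.
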